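# Exact rates and sharp pointwise minimaxity of Bayesian wavelet estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximal mean squared error at a point of Bayesian wavelet estimators in Gaussian white noise, over a Besov ball $B^s_{p,q}(M)$, $s>1/p$, defined through wavelet coefficients. For the usual prior, which mixes an atom at zero with a normal law, we find the exact order of this risk for the posterior mean, posterior median and Bayes Factor estimators, under mild restrictions on the hyperparameters. This sharpens the bound of Abramovich, Angelini and De Canditiis and corrects its log-factor. We then show that the minimax risk itself, constant included, can be reached. For a given ball we construct one prior, independent of the sample size and of the point, under which the posterior median of $f(t)$ has maximal risk $1+o(1)$ times the minimax risk, uniformly in $t$. The posterior mean has the minimax rate everywhere and the minimax constant on a prescribed countable set. Under a second prior the coefficientwise posterior median has the minimax constant almost everywhere. Both priors have dependent coefficients and live on the Besov space, though outside the given ball.

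**Keywords** Bayes Factor · Bayesian paradox · Besov spaces · Hierarchical prior · Minimax constant · Pointwise risk · Posterior mean · Posterior median · Wavelets

## 1 Introduction

Suppose that we observe

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],\tag{1}$$

where $W$ is a Wiener process and $f$ lies in a Besov ball $B^s_{p,q}(M)$ with $\nu=s-1/p>0$. A noise level $\sigma_0n^{-1/2}$ reduces to (1) by rescaling. The minimax mean squared error for estimating $f(t)$ is of order $r_n^2$, where $r_n=n^{-\nu/(2\nu+1)}$ (Cai, 2003).

Abramovich, Angelini and De Canditiis (2007), henceforth AAD, showed that three Bayesian wavelet estimators based on the prior of Abramovich et al. (1998) reach this order up to a log-factor. Bochkina and Sapatinas (2006, 2009) gave sufficient conditions for pointwise rate optimality of Bayes Factor estimators, allowing other priors, errors and losses. Suitable Gaussian priors attain minimax rates for linear functionals over Sobolev balls (Knapik et al., 2011), but no fixed Gaussian prior on the Sobolev space does so for point values (Li and Zhao, 2002). Adaptive uniform and local contraction rates for spike-and-slab posteriors are due to Hoffmann et al. (2015) and Ročková and Rousseau (2024).

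These results concern rates. As for constants, the best linear estimator is within a factor $1.25$ of the minimax risk (Donoho, 1994), and nonlinear rules can improve on it (Sacks and Strawderman, 1982). A least favourable prior gives an exactly minimax Bayes rule, but it changes with both $n$ and $t$.

We improve the theorem of AAD in two ways. First, we replace their upper bound by the exact order of the risk of the same three estimators. Second, for a given ball, we construct a single prior whose Bayes rule attains the minimax risk with asymptotic constant one at all points simultaneously. We are not aware of an earlier result of the second kind.

Section 2 describes the priors and estimators, and Sect. 3 states the theorems. Section 4 examines whether the prior can be supported by the class over which its rule is optimal. All proofs are in the Appendix.

## 2 The model

### 2.1 The prior

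We use a periodized orthonormal wavelet basis whose scaling function $\varphi$ and mother wavelet $\psi$ are continuous and compactly supported (Daubechies, 1992, Sect. 9.3). Write $f=\sum_{j\ge-1}\sum_kw_{jk}\psi_{jk}$, with $\psi_{-10}\equiv1$, and let $P_l$ be the projection on the levels $j<l$. For $1\le p,q\le\infty$ and $s>1/p$, the ball $B=B^s_{p,q}(M)$ is given by

$$\|f\|_{s,p,q}=|w_{-10}|+\Big\|\big(2^{j(\nu+1/2)}\|w_{j\cdot}\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}\le M.\tag{2}$$

This is a norm on the Besov space when the regularity of $\psi$ exceeds $s$. All statements about constants refer to this norm.

Under the prior studied by AAD, the $w_{jk}$, $j\ge0$, are independent and

$$w_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta_0,\tag{3}$$

$$\tau_j^2=c_12^{-\alpha j},\qquad\pi_j=\min(1,c_22^{-\beta j}),\qquad c_1,c_2>0.\tag{4}$$

To reach the minimax constant we use hierarchical priors of the form

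$$f=P_{l_m}g+z_me_m+h.\tag{5}$$

Here $g$ is the Gaussian series with $\tau_j^2=2^{-(2\nu+1)j}$, and $m$ is a random integer. The small deterministic term $z_me_m$ makes the posterior of $m$ concentrate near $n$. The term $h$ is a small, rapidly oscillating random function that depends on $m$ and $g$. The full definition is in Appendix A.2.

Mixing over a truncation level goes back to Zhao (2000). Priors tailored to one functional, and not supported by the parameter set, appear in Ritov et al. (2014).

### 2.2 Bayesian wavelet estimators

Let $Y_{jk}=\int\psi_{jk}\,dY$, $\rho_j=n\tau_j^2$ and $b_j=\rho_j/(1+\rho_j)$. Under (3), the posterior odds of $w_{jk}=0$, given $\sqrt nY_{jk}=x$, are

$$\eta_j(x)=K_je^{-b_jx^2/2},\qquad K_j=\frac{1-\pi_j}{\pi_j}\sqrt{1+\rho_j}.$$

When $K_j>1$, they equal one at the threshold $\lambda_j=(2b_j^{-1}\log K_j)^{1/2}$.

The posterior mean $\hat f$, the coefficientwise posterior median $\tilde f$ (Abramovich et al., 1998) and the Bayes Factor estimator $\check f$ (Vidakovic, 1998) estimate $w_{jk}$ by $n^{-1/2}\delta_j(\sqrt nY_{jk})$. The rule $\delta_j$ is odd and, for $x\ge0$, equals respectively

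$$\frac{b_jx}{1+\eta_j(x)},\qquad\Big(b_jx-\sqrt{b_j}\,\Phi^{-1}\Big(\frac{1+\min(\eta_j(x),1)}2\Big)\Big)_+,\qquad x\,I(\eta_j(x)<1).\tag{6}$$

All three estimate $w_{-10}$ by $Y_{-10}$.

For the priors (5) we put

$$\hat f(t)=E(f(t)\mid Y),\qquad\tilde f(t)=\sum_{j,k}\operatorname{Med}(w_{jk}\mid Y)\psi_{jk}(t),\qquad\bar f(t)=\operatorname{Med}(f(t)\mid Y).$$

The pointwise posterior median $\bar f$ is the Bayes rule for absolute error at each point. Any measurable choice of medians is allowed.

## 3 Main results

Denote the maximal and the minimax pointwise risks by

$$\mathcal R_n(f^*,t)=\sup_{f\in B}E_f\big(f^*(t)-f(t)\big)^2,\qquad R(n,t)=\inf_{f^*}\mathcal R_n(f^*,t),$$

where the infimum is over all estimators. Let $\ell_n=1+\beta\log n$ and

$$\Omega_t(\varepsilon)=\sup\Big\{f(t):f\in B,\ \sup_{j,k}|w_{jk}|\le\varepsilon\Big\}.$$

**Theorem 1** *Let $s>1/p$ and $1\le p,q\le\infty$. Let $f^*$ be $\hat f$, $\tilde f$ or $\check f$ for the prior (3)–(4) with $\alpha>1/2$ and $\beta\ge0$. If $f^*=\check f$ and $\beta=0$, assume $c_2<1/2$. The following hold as $n\to\infty$, uniformly in $t\in[0,1]$.*

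*(a) We have*

$$\mathcal R_n(f^*,t)\asymp\frac1n\Big(\frac n{\ell_n}\Big)^{(1-\beta)/\alpha}+\Big(\frac{\ell_n}n\Big)^{2\nu/(2\nu+1)}+\begin{cases}n^{-2\nu/\alpha},&f^*=\hat f,\ \tilde f,\\(\ell_n/n^2)^{2\nu/(\alpha+2\nu+1)},&f^*=\check f.\end{cases}\tag{7}$$

*(b) If $\beta>0$ and $(1-\beta)(2\nu+1)\le\alpha\le2\nu+1$, then*

$$\mathcal R_n(f^*,t)=(1+o(1))\,\Omega_t(\varepsilon_n)^2,\qquad\varepsilon_n^2=\frac{2\nu+1+2\beta-\alpha}{2\nu+1}\,\frac{\log n}n.$$

The condition on $c_2$ is needed. Without it the thresholds stay bounded as $j\to\infty$, and the series defining $\check f(t)$ diverges. Comparing the terms in (7) gives the next statement.

**Corollary 1** *Under the conditions of Theorem 1, the risk is of the minimax order $r_n^2$ if and only if $\alpha=2\nu+1$ and $\beta=0$. For $\beta>0$ its smallest possible order is $(\log n/n)^{2\nu/(2\nu+1)}$, and this is attained exactly in the range of part (b).*

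For $\alpha>1$ and any $\beta$, AAD state the bound $O(\sqrt{\log n}\,n^{-(\alpha-1)/\alpha}+n^{-2\nu/\alpha})$. Their proof produces the factor $\sqrt{\log n}$ for the square root of the risk, and hence $\log n$ for the risk. Corollary 1 shows that the printed version fails when $\alpha=2\nu+1$, $\beta>0$ and $\nu>1/2$.

On the other hand, (7) is smaller than their bound by a power of $n$ whenever $\beta>0$ and $\alpha<2\nu+1$. For $\check f$ the same is true whenever $\alpha>2\nu+1$. The single choice $\alpha=\beta=1$ gives the order $(\log n/n)^{2\nu/(2\nu+1)}$ on every ball (2). This is the usual rate of adaptive pointwise estimation (Lepski, 1990; Cai, 2003).

We turn to the minimax constant.

**Theorem 2** *Fix the ball $B$ in (2) and a set $E\subset[0,1]$ that is a countable union of compact sets of Lebesgue measure zero, for example a countable set. There is a proper prior, independent of $n$ and concentrated on finite wavelet sums, with the following properties.*

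*(a) The pointwise posterior median satisfies*

$$\sup_{t\in[0,1]}\Big|\frac{\mathcal R_n(\bar f,t)}{R(n,t)}-1\Big|\longrightarrow0.$$

*(b) The posterior mean satisfies $\sup_t\mathcal R_n(\hat f,t)=O(r_n^2)$, and $\mathcal R_n(\hat f,t)/R(n,t)\to1$ for every $t\in E$.*

**Theorem 3** *Fix the ball $B$ in (2), a finite Borel measure $\mu$ on $[0,1]$ and a sequence $G_n\to\infty$. There is a proper prior, independent of $n$ and concentrated on finite wavelet sums, whose coefficientwise posterior median satisfies*

$$\frac{\mathcal R_n(\tilde f,t)}{R(n,t)}\to1\quad\text{for }\mu\text{-almost every }t,\qquad\sup_t\mathcal R_n(\tilde f,t)=O(G_nr_n^2).$$

Taking for $\mu$ the Lebesgue measure plus atoms covers almost every point together with any prescribed countable set. At the remaining points the log-factor is replaced by a factor that grows as slowly as we wish.

The main difficulty is that minimax estimators at different points are Bayes rules for different priors. We overcome it through the term $h$ in (5). It oscillates so fast that the data can hardly detect it, yet at each given point it equals, with high probability, a chosen function of $g$ plus independent uniform noise. The noise turns posterior medians into posterior means. The function of $g$ is chosen, point by point, so that these means approximate the minimax estimators.

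Theorems 2 and 3 are existence results, and their priors are not meant for computation. They depend on $B$, including its radius. We do not know whether a posterior mean can attain the constant one on a set of positive measure, or whether a Bayes Factor estimator can attain it at all.

## 4 Bayesian paradox

A prior with an optimal Bayes rule often gives probability zero to the function space in question. Li and Zhao (2002) asked whether this can be avoided for the pointwise risk, and AAD answered positively up to a log-factor.

The priors of Theorems 2 and 3 are concentrated on $B^s_{p,q}$. For a ball of prescribed radius, Theorem 2 therefore answers the question without the log-factor. However, these priors give no mass to the ball $B$ itself. For $\bar f$ and $q<\infty$, mass inside the ball is ruled out by a superefficiency argument of the type used by Brown and Low (1996).

**Proposition 1** *Let $q<\infty$. Suppose that a prior independent of $n$ is concentrated on $B^s_{p,q}$ and gives positive mass to $\{\|f\|_{s,p,q}<M\}$. Then $\limsup_n\mathcal R_n(\bar f,t)/r_n^2=\infty$ for every $t$.*

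In particular, when $q<\infty$, no prior on the Besov space can make $\bar f$ rate optimal for all radii at once.

The Bayes Factor estimator behaves differently. For it the paradox disappears already within the family (3), if $\pi_j$ increases to $1/2$ at the right speed.

**Proposition 2** *In (3) take $\tau_j^2=2^{-\alpha j}$ with $\alpha>2s+1$, and $\log\{(1-\pi_j)/\pi_j\}=2^{-(\alpha-2\nu-1)j}$. Then $\sum_{j\ge0}\sum_kw_{jk}\psi_{jk}$ lies in $B^s_{p,q}$ almost surely, and in each ball (2) with positive probability. Moreover, $\sup_t\mathcal R_n(\check f,t)=O(r_n^2)$ for every radius $M$.*

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $m$, $t$ or the true function in $B$, and $n$ is taken large. We write $\|\cdot\|_f$ for the $L^2$ norm under the law $\mathbb P_f$ of the data, and $Z$ for a standard normal variable.

On $B$ we have $|w_{jk}|\le M2^{-j(\nu+1/2)}$. At each level, at most $C$ of the values $\psi_{jk}(t)$ are nonzero, and they are bounded by $C2^{j/2}$. We also need a lower bound.

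**(W)** *There is $D_0$ such that, for all $t$ and all large $l$, some $(j,k)$ with $l\le j<l+D_0$ satisfies $|\psi_{jk}(t)|\ge c2^{j/2}$.*

Indeed, $\sum_k\varphi_{lk}(t)=2^{l/2}$, with boundedly many nonzero terms. Hence $\sum_{j<l}\sum_k\psi_{jk}(t)^2=\sum_k\varphi_{lk}(t)^2$ lies between $c2^l$ and $C2^l$. For large $D_0$ the levels $l\le j<l+D_0$ therefore contribute at least $2^l$, which gives (W).

### A.1 Proof of Theorem 1

**Lemma 1** *Let $\delta_j$ be odd, with $|\delta_j(x)|\le|x|$ and $|\delta_j(x)-d_jx|\le\Lambda_j$, where $0\le d_j\le1\le\Lambda_j$. Put $v_j=E\delta_j(Z)^2$. For $f\in B$, the contribution of any set $\mathcal J$ of levels to $f^*(t)-f(t)$ has second moment at most*

$$\frac Cn\sum_{j\in\mathcal J}2^jv_j+C\Big(\sum_{j\in\mathcal J}\Big\{(1-d_j)2^{-j\nu}+\min\big(2^{-j\nu},\,2^{j/2}n^{-1/2}\Lambda_j\big)\Big\}\Big)^2.\tag{8}$$

*Proof* Drop the index $j$ and let $X=\theta+Z$. By symmetry,

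$$E\delta(X)=e^{-\theta^2/2}E\{\delta(Z)\sinh\theta Z\},\qquad E\delta(X)^2=e^{-\theta^2/2}E\{\delta(Z)^2\cosh\theta Z\}.$$

Since $|\sinh y|\le|y|\cosh y$ and $\cosh y\le1+y^2\cosh y$, we get $|E\delta(X)|\le|\theta|EX^2$ and $E\delta(X)^2\le v+\theta^2EX^4$. Use these bounds for $|\theta|\le1$, and $E\delta(X)^2\le2\theta^2$ otherwise. The absolute bias is then at most $3|\theta|$, and the variance at most $v+10\theta^2$.

The root mean squared error is also at most $(1-d)|\theta|+2\Lambda$. So in both bounds $|\theta|$ may be replaced by $(1-d)|\theta|+\min(|\theta|,\Lambda)$. Adding the biases and the variances of the independent terms gives (8). ∎

For the rules (6), take $d_j=b_j$ for $\hat f,\tilde f$ and $d_j=1$ for $\check f$. Put $\bar\lambda_j^2=2b_j^{-1}\log\max(K_j,e)$. If $|x|\le2\bar\lambda_j$, then $|\delta_j(x)-d_jx|\le2\bar\lambda_j$. Otherwise $\eta_j(x)\le e^{-3b_jx^2/8}\le e^{-3}$, and (6) gives $|\delta_j(x)-d_jx|\le C$. Thus Lemma 1 applies with

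$$\Lambda_j^2\le C\{(1+\beta j)(1+\rho_j^{-1})+\log_+\rho_j\}.\tag{9}$$

The scaling coefficient adds only $1/n$ to the risk.

*Upper bound: the second sum in (8).* Choose $J$ with

$$2^J\asymp\min\big\{(n/\ell_n)^{1/(2\nu+1)},\,(n^2/\ell_n)^{1/(\alpha+2\nu+1)}\big\},$$

so that

$$n2^{-J(2\nu+1)}\asymp\ell_n(1+\rho_J^{-1}).\tag{10}$$

Split the sum of the minima at $J$. By (9) and (10) it is $O(2^{-J\nu})$ if $\beta>0$, because then $\log_+\rho_j\le C\ell_n$. If $\beta=0$ there is the extra term

$$n^{-1/2}\sum_j2^{j/2}\sqrt{\log_+\rho_j}\le Cn^{-1/2+1/(2\alpha)},$$

whose square is of the order of the first term of (7).

For $\check f$, the quantity $2^{-2J\nu}$ is of the order of the last two terms of (7). For $\hat f$ and $\tilde f$ it is at most of that order, since $(\ell_n/n^2)^{2\nu/(\alpha+2\nu+1)}$ is a weighted geometric mean of $n^{-2\nu/\alpha}$ and $(\ell_n/n)^{2\nu/(2\nu+1)}$. For these two estimators we also have

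$$\sum_j(1-b_j)2^{-j\nu}\le C(n^{-\nu/\alpha}+n^{-1}\log n).$$

*Upper bound: the first sum in (8).* Let $\beta=0$. Then $v_j\le b_j^2$ for $\hat f,\tilde f$. For $\check f$ we have $v_j\le\lambda_j^{-4}EZ^6\le Cb_j^2$, because $c_2<1/2$. As $2\alpha>1$, it follows that $\sum_j2^jv_j\le Cn^{1/\alpha}$.

Let $\beta>0$. The finitely many levels with $\pi_j>1/4$ contribute $O(1)$ to $\sum_j2^jv_j$. On the others, $K_j\ge3$ and $K_j\asymp2^{\beta j}(1+\rho_j)^{1/2}$.

If $\rho_j<3$, then $b_j<3/4$, and all three rules satisfy $\delta_j(x)^2\le Cb_j^2(x^2+x^6)\eta_j(x)^{-5/4}$. Since $5b_j/8\le15/32$, this gives $v_j\le Cb_j^22^{-5\beta j/4}$. These levels contribute at most

$$Cn^{(1-5\beta/4)/\alpha}\le C(n/\ell_n)^{(1-\beta)/\alpha}.$$

If $\rho_j\ge3$, then $b_j\ge3/4$ and $\lambda_j^2\asymp\log K_j\asymp\ell_n$. We have $\delta_j(x)^2\le x^2\min(1,e^{-b_j(\lambda_j^2-x^2)})$ for all $x$, and $|\delta_j(x)|\ge|x|/2$ for $|x|\ge\lambda_j+2/\lambda_j$. Integrating against the normal density,

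$$v_j\asymp\lambda_je^{-\lambda_j^2/2}\asymp2^{-\beta j}y_j^{1/2}e^{-(\log K_j)/\rho_j},\qquad y_j=\ell_n/\rho_j.\tag{11}$$

Here $(\log K_j)/\rho_j\asymp y_j$, the sequence $y_j$ is geometric, and $2^j\asymp(ny_j/\ell_n)^{1/\alpha}$. These levels thus contribute $O((n/\ell_n)^{(1-\beta)/\alpha})$ if $\beta\le1$, and $O(1)$ if $\beta>1$. This proves the upper bound in (7).

*Lower bound.* If $f=n^{-1/2}\theta\psi_{jk}$, all other estimated coefficients are centred. The risk at $f$ is therefore at least

$$n^{-1}\psi_{jk}(t)^2E(\delta_j(\theta+Z)-\theta)^2.$$

We always choose $(j,k)$ by (W).

First take $\theta=0$ and a level with $\rho_j\ge3$ and $\rho_j\asymp\ell_n$. Then $v_j\ge c2^{-\beta j}$. For $\beta>0$ this is (11). For $\beta=0$ it follows from $|\delta_j(x)|\ge3|x|/4-C$, a consequence of (9). We obtain the first term of (7).

Next take $\theta=c\sqrt n2^{-j(\nu+1/2)}$ with $c\le M$. Suppose that $\theta\le\lambda_j$, or that $b_j\le1/2$ and $f^*\ne\check f$. In either case $\delta_j(\theta+Z)\le\theta/2$ on $\{Z\le0\}$, so the risk is at least $c2^{-2j\nu}$.

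If $\beta>0$ or $f^*=\check f$, then (10) gives $\theta\le\lambda_j$ for $J\le j<J+D_0$ and small $c$. This yields the bound $c2^{-2J\nu}$. For $\hat f$ and $\tilde f$, a level with $c\le\rho_j\le1$ yields $cn^{-2\nu/\alpha}$. Finally, for $\beta=0$ the middle term of (7) is dominated by the other two. Part (a) follows.

*Part (b).* Now $2^J\asymp(n/\ell_n)^{1/(2\nu+1)}$, and (W) gives $\Omega_t(\varepsilon_n)\ge c2^{-J\nu}$. Fix $D$. By Lemma 1 and the bounds above, the levels $|j-J|>D$ contribute at most

$$C\big(2^{-D/2}+2^{-D\nu}+o(1)\big)2^{-J\nu}\tag{12}$$

to the root mean squared error. The same bound holds for their contribution to $f(t)$, if $f\in B$ has all $|w_{jk}|\le\varepsilon_n$.

For $|j-J|\le D$ we have $b_j\to1$ and $\lambda_j/\lambda\to1$, where $\lambda=\sqrt n\varepsilon_n$. Also $\theta=\sqrt nw_{jk}=O(\lambda)$. Fix a small $\epsilon>0$. By (6), $\delta_j(x)=o(\lambda)$ uniformly for $|x|\le(1-\epsilon)\lambda$, and $\delta_j(x)-d_jx=o(\lambda)$ uniformly for $|x|\ge(1+\epsilon)\lambda$. Since $\delta_j(x)$ lies between $0$ and $x$,

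$$\{E(\delta_j(\theta+Z)-\theta)^2\}^{1/2}\le|\theta|\,I(|\theta|\le(1+2\epsilon)\lambda)+o(\lambda).$$

Moreover, $E\delta_j(\theta+Z)=o(\lambda)$ if $|\theta|\le(1-2\epsilon)\lambda$.

The ball $B$ is stable under sign changes and deletion of coefficients. Up to the error (12), Minkowski's inequality therefore bounds $\mathcal R_n(f^*,t)^{1/2}$ above by $\Omega_t((1+2\epsilon)\varepsilon_n)$. The bias bounds it below by $\Omega_t((1-2\epsilon)\varepsilon_n)$. Since $\Omega_t(x\varepsilon)\le x\Omega_t(\varepsilon)$ for $x\ge1$, letting $\epsilon\to0$ and $D\to\infty$ completes the proof. ∎

We note that $R(n,t)\asymp r_n^2$ uniformly in $t$. The upper bound follows from (7). The lower bound is the two-point bound for $0$ and $M2^{-j(\nu+1/2)}\psi_{jk}$, with $2^j\asymp n^{1/(2\nu+1)}$ and $(j,k)$ as in (W).

### A.2 Construction of the hierarchical prior

In A.2–A.4 the true function is $f_0\in B$, and $f$ denotes a draw from the prior. The integral of $X$ against a measure $\Pi$ is written $\Pi X$.

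Let $g$ have independent coefficients $g_{jk}\sim N(0,\tau_j^2)$, where $\tau_j^2=2^{-(2\nu+1)j}$, $j\ge-1$. Let $\Gamma_n$ be the law under which the $g_{jk}$ are independent, with distribution $N(b_jY_{jk},b_j/n)$ for $j<n$ and $N(0,\tau_j^2)$ for $j\ge n$. Put $\hat g_n(t)=\Gamma_ng(t)$. Level $j$ contributes at most

$$C2^{j/2}\min(n^{-1/2},\tau_j)\tag{13}$$

both to $\|\hat g_n(t)-f_0(t)\|_{f_0}$ and to the $\Gamma_n$-standard deviation of $g(t)$. Both quantities are therefore $O(r_n)$. Define

$$\mathcal M_n=\{m:|m/n-1|\le\log^{-4}n\}.$$

**Lemma 2** *There are Borel functions $S_m(t,g)$, $m\ge3$, bounded by $r_m\log m$ and continuous in $t$ uniformly in $g$, such that $T_{mn}(t)=\Gamma_n\{g(t)+S_m(t,g)\}$ satisfies*

$$\mathcal R_n(T_{mn},t)\le(1+o(1))R(n,t),$$

*uniformly in $t$ and $m\in\mathcal M_n$.*

*Proof* We claim that for each $\epsilon>0$ there is $K=K(\epsilon)$ with the following property. For all $m\ge K$ and all $t$, there is a Borel function $S(g)$ with $|S|\le Kr_m$ such that

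$$\sup_{f_0\in B}\|\hat g_n(t)+\Gamma_nS-f_0(t)\|_{f_0}<R(n,t)^{1/2}+C\epsilon r_n\quad\text{whenever }|m/n-1|\le1/K.\tag{14}$$

*Reduction to finitely many coordinates.* Let $2^J\le m^{1/(2\nu+1)}<2^{J+1}$. Let $\mathcal C$ be the set of indices $a=(j,k)$ with $|j-J|\le D$ and $\psi_a(t)\ne0$. By (13) we can fix $D=D(\epsilon)$ so that, for $1/2\le m/n\le2$, the terms outside $\mathcal C$ contribute at most $\epsilon r_n$ to $\|\hat g_n(t)-f_0(t)\|_{f_0}$. For $a\in\mathcal C$ put

$$\theta_a=\sqrt m\langle f_0,\psi_a\rangle,\quad x_a=\sqrt mY_a,\quad\xi_a=\sqrt mg_a,\quad y_a=\frac{\psi_a(t)}{\sqrt m\,r_m},\quad b_a=b_j.$$

The size of $\mathcal C$, the vectors $\theta$ and $y$, and the numbers $1/b_a$ are bounded in terms of $\epsilon$.

*The case $n=m$.* Here $x\sim N(\theta,I)$, and $\theta$ ranges over a compact set. Deleting the coefficients outside $\mathcal C$ keeps a function in $B$. Hence the minimax risk for estimating $\langle y,\theta\rangle$ from $x$ is at most $R(m,t)/r_m^2$.

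For a normal mean in a compact set, a least favourable prior exists and its Bayes rule is minimax (Wald, 1950). Call this rule $H(x)$. It is a posterior mean, and its gradient is a posterior covariance. So $F(x)=H(x)-\sum_ay_ab_ax_a$ has $|F(0)|$ and Lipschitz constant bounded in terms of $\epsilon$.

Such functions form a totally bounded subset of $L^2(N(0,2I))$. Finite linear combinations of the functions $\cos(\langle\omega,x\rangle+c)$ are dense in that space. The density of $N(\theta,I)$ with respect to $N(0,2I)$ is bounded in terms of $\epsilon$. Consequently there is a finite list of trigonometric sums, depending only on $\epsilon$, one of which, $Q_0$, is within $\epsilon$ of $F$ in $L^2(N(\theta,I))$ for all admissible $\theta$.

Under $\Gamma_m$ the $\xi_a$ are independent $N(b_ax_a,b_a)$, so

$$\Gamma_m\cos\Big(\sum_a\frac{\omega_a\xi_a}{b_a}+c\Big)=\exp\Big(-\sum_a\frac{\omega_a^2}{2b_a}\Big)\cos(\langle\omega,x\rangle+c).$$

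Thus $Q_0(x)=\Gamma_mQ(\xi)$ for a trigonometric sum $Q$ whose supremum and Lipschitz constant are bounded in terms of $\epsilon$. The function $S=r_mQ(\xi)$ satisfies (14) for $n=m$.

*Nearby $n$.* For general $n$ the terms in $\mathcal C$ give the error

$$r_m\Big\{\sum_ay_ab_ax_a+\Gamma_nQ(\xi)-\langle y,\theta\rangle\Big\}.$$

Now $x_a=\theta_a+\sqrt{m/n}\,Z_a$, and $\xi_a\sim N(b_ax_a,b_am/n)$ under $\Gamma_n$. Each $b_a$ differs by $O(|m/n-1|)$ from its value at $n=m$. Since $Q$ is Lipschitz, the $L^2$ norm of the error changes by at most $C_\epsilon r_m|m/n-1|$.

Also $R(m,t)\le\max(1,n/m)R(n,t)$. Indeed, $R(n,t)$ decreases in $n$, while $nR(n,t)$, the minimax risk over $\sqrt nB$ at unit noise, increases. The claim follows for large $K$.

*Continuity in $t$.* Fix $m$ and $S$. Only finitely many $n$ occur in (14). Both sides are continuous in $t$, because $B$ is equicontinuous. Hence the same $S$ works in a neighbourhood of $t$. Take a finite cover of the circle by such neighbourhoods, and combine their functions $S$ by a continuous partition of unity. Convexity preserves (14).

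Finally, let $\epsilon=\epsilon_m\to0$ so slowly that $K(\epsilon_m)\le\log m$ for large $m$. Put $S_m=0$ for the remaining $m$. ∎

Set

$$\kappa=\frac1{4\nu+2},\qquad z_m=m^{(\kappa-1)/2}=r_mm^{-\kappa/2},\qquad u_m=r_m\log^3m.$$

For each $m\ge3$ we shall specify in A.4:

- a level $l_m$ and a finite orthonormal family $(\phi_a)_{a\in A_m}$;
- real numbers $\gamma_{ma}$ and points $t_a\in\operatorname{supp}\phi_a$;
- a subset $A_m^0\subset A_m$.

With $A_m(t)=\{a\in A_m:\phi_a(t)\ne0\}$, they will satisfy, for all $t$ and $g$:

- **(H1)** $\sum_a|\gamma_{ma}\phi_a(t)|\le C\sqrt{\log m}$.
- **(H2)** $|S_m(t_a,g)-S_m(t,g)|\le r_m/m$ for $a\in A_m(t)$.
- **(H3)** $\sum_{a\in A_m}\gamma_{ma}^4+\sum_{a\in A_m^0\cup A_m(t)}\gamma_{ma}^2\le\exp(-4^m)$.
- **(H4)** The $l_m$ increase strictly, $l_m\ge2^m$, $M2^{-\nu l_m}\le2^{-m}$, and $P_{l_m}\phi_a=\phi_a$.

The prior $\Pi$ is defined as follows. Draw $m$, $g$ and $U$ independently, where $U$ is uniform on $[-1,1]$ and

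$$\Pi(m)\propto\exp\Big(-\frac{1-\kappa}{2\kappa}m^\kappa\Big),\qquad m\ge3.$$

Given these, draw independent multipliers $\zeta_a$. For $a\in A_m^0$ put $\zeta_a=1$. For the other $a$, let $\zeta_a=1-\log^4m$ with probability $\log^{-4}m$ and $\zeta_a=1$ otherwise, so that $\zeta_a$ is centred. Define $f$ by (5), with

$$e_m=2^{-l_m/2}\sum_k\psi_{l_mk},\qquad h=\sum_{a\in A_m}\gamma_{ma}\zeta_a\{S_m(t_a,g)+u_mU\}\phi_a.$$

Every draw is a finite wavelet sum. The $e_m$ are orthonormal and uniformly bounded. The coefficients $h_a$ of $h$ satisfy $|h_a|\le2r_m|\gamma_{ma}|\log^7m$. Hence $|h_a|\le C|\gamma_{ma}|$ and, by (H1), $\sum_a|h_a\phi_a(t)|\le C$. By (H4),

$$\langle f,e_m\rangle=z_m,\qquad|\langle f_0,e_m\rangle|\le2^{-m}\le z_m/2\quad\text{for }f_0\in B.\tag{15}$$

In particular, $\Pi(B)=0$.

### A.3 The posterior distribution

Fix $t$. The value $f(t)$ is a function of $V=(m,g,U,(\zeta_a)_{a\in A_m(t)})$. Call a nonnegative random variable *negligible* if its $\mathbb P_{f_0}$-expectation is $O(n^{-b})$ for every $b$, uniformly in $t$ and $f_0\in B$.

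**Lemma 3** *There are random probability weights $(\omega_m)_{m\in\mathcal M_n}$, independent of $(Y_{jk})_{j<n}$, with the following property. Let $\Pi^0$ be the law obtained from the prior by drawing $m$ from $(\omega_m)$ and, independently, $g$ from $\Gamma_n$. Then the $L^1$ distance $D_n$ between the posterior law of $V$ and its law under $\Pi^0$ is negligible.*

*Proof* Let $L(f)=d\mathbb P_f/d\mathbb P_{f_0}$. The posterior density of $V$ with respect to its prior is proportional to $L_1=\Pi(L(f)\mid V)$. We compare it with

$$L_0=L(P_ng+z_me_m)\,I(2^m\ge n).$$

*Step 1: $h$ is not detected when $2^m\ge n$.* Given $V$, the $h_a$ are independent, and they are centred outside $A_m^0\cup A_m(t)$. Let $h'$ be a conditionally independent copy of $h$. We use the standard formula for the $\chi^2$ divergence of a mixture of Gaussian shifts (see Ingster and Suslina, 2003). The divergence of $\Pi(\mathbb P_f\mid V)$ from $\mathbb P_{P_{l_m}g+z_me_m}$ equals

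$$\prod_aEe^{nh_ah_a'}-1\le\exp\Big(\sum_a\{n(Eh_a)^2+Cn^2\gamma_{ma}^4\}\Big)-1\le Cn^2e^{-n^2}.$$

Here we used (H3) and $e^y\le1+y+y^2$ for $|y|\le1$.

Replacing $P_{l_m}g$ by $P_ng$ costs at most $\sqrt n\|g-P_ng\|_2$ in $L^1$ distance, and this has prior mean $O(\sqrt n2^{-\nu n})$. Hence

$$E_{f_0}\Pi\{|L_1-L_0|I(2^m\ge n)\}\le e^{-cn}.$$

*Step 2: the components with $2^m<n$ are rejected.* Under $\Pi(\mathbb P_f\mid m)$ the statistic $\int e_m\,dY$ is $N(z_m,1/n)$. By (15), the Hellinger affinity of this mixture and $\mathbb P_{f_0}$ is at most $e^{-nz_m^2/32}$. There are at most $\log_2n$ such $m$, and each has $z_m^2\ge1/\log_2n$. Together with Step 1,

$$E_{f_0}(\Pi|L_1-L_0|)^{1/2}\le e^{-cn/\log n}.\tag{16}$$

*Step 3: the normalizing constant.* Obtain $\Pi'$ from $\Pi$ by setting $m=n$ and drawing $g_{jk}$ from $N(\langle f_0,\psi_{jk}\rangle,1/n)$ on the levels with $n\tau_j^2\ge1$. There are $O(n^{2\kappa})$ such coefficients, and $nr_n^2=n^{2\kappa}$. Therefore

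$$\mathrm{KL}(\Pi'\|\Pi)\le Cn^{2\kappa}\log n,\qquad n\,\Pi'\|P_ng+z_ne_n-f_0\|_2^2\le Cn^{2\kappa}.$$

By Jensen's inequality,

$$\log\Pi L_0\ge\Pi'\log L_0-\mathrm{KL}(\Pi'\|\Pi)\ge N-Cn^{2\kappa}\log n,$$

where $N$ is centred normal with variance $O(n^{2\kappa})$. Thus $\Pi L_0\ge\exp(-Cn^{2\kappa}\log n)$, except with probability at most $\exp(-cn^{2\kappa})$.

The normalized versions of $L_1$ and $L_0$ are at $L^1$ distance at most $\min(2,\,2\Pi|L_1-L_0|/\Pi L_0)$. Since $2\kappa<1$, (16) shows that this is negligible.

*Step 4: concentration of $m$.* If $2^m\ge n$, then $P_ne_m=0$, so $L_0$ factorizes. Under the law with density proportional to $L_0$, the variables $g$ and $m$ are independent, $g$ has law $\Gamma_n$, and $m$ has weights

$$\omega_m'\propto\exp\{-n^\kappa\Psi(m/n)+\sqrt nz_mZ_m+nz_m\langle f_0,e_m\rangle\},\qquad\Psi(x)=\frac{1-\kappa}{2\kappa}x^\kappa+\frac12x^{\kappa-1}.$$

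The $Z_m=\int e_m\,dW$ are independent standard normal variables, independent of $(Y_{jk})_{j<n}$. By (15), the last term in the exponent is at most one in absolute value.

Since $\Psi'(x)=\frac{1-\kappa}2x^{\kappa-2}(x-1)$, for $m\notin\mathcal M_n$ we have

$$\Psi(m/n)-\Psi(1)\ge c_0\Psi(m/n)\log^{-8}n.$$

Also $nz_m^2/2\le n^\kappa\Psi(m/n)$ and $n^\kappa\Psi(m/n)\ge c(n^\kappa+m^\kappa)$. Taking $\epsilon=(c_0/4)\log^{-8}n$, we get for such $m$

$$\begin{aligned}E\omega_m'\le E(\omega_m'/\omega_n')^\epsilon&\le C\exp\{-\epsilon n^\kappa(\Psi(m/n)-\Psi(1))+2\epsilon^2n^\kappa\Psi(m/n)\}\\&\le C\exp\{-c(n^\kappa+m^\kappa)\log^{-16}n\}.\end{aligned}$$

So the total weight outside $\mathcal M_n$ is negligible. Let $(\omega_m)$ be $(\omega_m')$ conditioned on $\mathcal M_n$. ∎

Put

$$T_n(t)=\sum_{m\in\mathcal M_n}\omega_mT_{mn}(t)=\Pi^0\{g(t)+S_m(t,g)\}.$$

The weights are independent of the $T_{mn}(t)$. Convexity and Lemma 2 therefore give

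$$\mathcal R_n(T_n,t)\le(1+o(1))R(n,t)\quad\text{uniformly in }t.\tag{17}$$

We need a moment bound to discard rare events. Let $\Xi=C+\sum_{j,k}|g_{jk}\psi_{jk}(t)|$, so that $|f(t)|\le\Xi$. Then

$$E_{f_0}\Pi^0\Xi^4\le C,\qquad E_{f_0}\Pi(\Xi^4\mid Y)\le Cn^2.\tag{18}$$

The first bound follows from $E_{f_0}\Gamma_ng_{jk}^4\le C\tau_j^4$. For the second, Jensen's inequality gives $\log\Pi L\ge\Pi\log L$, whence $E_{f_0}(\Pi L)^{-1}\le e^{Cn}$. By the Cauchy–Schwarz inequality,

$$E_{f_0}\Pi(\Xi>x\mid Y)\le E_{f_0}\Pi(\Xi>x\mid Y)^{1/2}\le\{\Pi(\Xi>x)e^{Cn}\}^{1/2}\le Ce^{Cn-cx^2}.$$

Use this for $x\ge C\sqrt n$ and integrate.

Let $\mathcal E=\{D_n\le1/n\}$. By Lemma 3, the indicator of its complement is negligible. A median of $X$ is at most $2E|X|$ in absolute value. Hence (18) shows that the complement of $\mathcal E$ contributes negligibly to the risk of $\bar f(t)$. The same holds for $\tilde f(t)$ when the $\phi_a$ are wavelets, because then $\sum|w_{jk}\psi_{jk}(t)|\le\Xi$.

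**Lemma 4** *Let $X$ be a function of $(m,g)$ with $\Pi^0$-variance at most $Cr_n^2\log^2n$. Let $X'$ be a function of $V$ such that, for some numbers $\gamma$ and $\Delta$,*

$$\Pi^0\big(|X'-\gamma(X+u_nU)|>\Delta\big)\le C\log^{-4}n.$$

*Then, on $\mathcal E$, every posterior median of $X'$ is within $\Delta+C'|\gamma|r_n/\log n$ of $\gamma\Pi^0X$.*

*Proof* The distribution function of $U$ differs from $(1+x)/2$ by $(|x|-1)_+/2$. Also $(x-1/2)_+\le x^2$. So, for $|y|\le u_n/2$,

$$\Big|\Pi^0(X+u_nU\le\Pi^0X+y)-\frac12-\frac y{2u_n}\Big|\le\frac{\operatorname{Var}X}{u_n^2}\le C\log^{-4}n.$$

Take $y=\pm C'r_n/\log n$, for which $y/u_n=\pm C'\log^{-4}n$. For large $C'$, the posterior probability of each side of the stated interval is below $1/2$. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2* Write $E$ as an increasing union of compact null sets $E_m$. Let the $\phi_a$ be the scaling functions $\varphi_{l_mk}$, and let $\gamma_{ma}=2^{-l_m/2}$. Then

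$$\sum_a\gamma_{ma}\phi_a\equiv1,\qquad\sum_a|\gamma_{ma}\phi_a|\le C.$$

Let $A_m^0$ consist of the indices whose supports meet $E_m$. The measure of a shrinking neighbourhood of $E_m$ tends to zero, so $2^{-l_m}|A_m^0|\to0$ as $l_m\to\infty$ for fixed $m$. Thus (H1)–(H4) hold if the $l_m$ are chosen large enough in turn.

*Pointwise median.* With $\Pi^0$-probability at least $1-C\log^{-4}n$, the boundedly many $\zeta_a$ with $a\in A_m(t)$ all equal one, and $|g(t)-P_{l_m}g(t)|\le1/n$. For $m\in\mathcal M_n$ we have $z_m+|u_m-u_n|\le Cr_n/\log n$. On that event, (H2) gives

$$|f(t)-g(t)-S_m(t,g)-u_nU|\le Cr_n/\log n.$$

Apply Lemma 4 with $X=g(t)+S_m(t,g)$ and $\gamma=1$. It yields $|\bar f(t)-T_n(t)|\le Cr_n/\log n$ on $\mathcal E$. Part (a) follows from (17) and $R(n,t)\asymp r_n^2$, since the ratio in (a) is never below one.

*Posterior mean.* By the Cauchy–Schwarz inequality,

$$|\hat f(t)-\Pi^0f(t)|^2\le D_n\{\Pi(\Xi^2\mid Y)+\Pi^0\Xi^2\},$$

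which is negligible by Lemma 3 and (18). Put $\chi_m^0=\sum_{a\in A_m^0}\gamma_{ma}\phi_a$. Since $U$ and the multipliers outside $A_m^0$ are centred,

$$\Pi^0f(t)=\hat g_n(t)+\sum_{m\in\mathcal M_n}\omega_m\chi_m^0(t)\{T_{mn}(t)-\hat g_n(t)\}+o(r_n).$$

The $\chi_m^0$ are uniformly bounded, and both $\hat g_n$ and $T_{mn}$ have maximal risk $O(r_n^2)$. Arguing as for (17), we obtain the uniform bound in (b). If $t\in E$, then $\chi_m^0(t)=1$ for all large $m$. The right-hand side is then $T_n(t)+o(r_n)$, and (17) applies. ∎

*Proof of Theorem 3* We need combinations of very high level wavelets that are close to one outside a small set.

For each half-open dyadic arc $I$ of length $2^{-i}$, $i\ge1$, take a continuous function with integral zero that equals one outside $I$. Its wavelet projections converge uniformly. So there is a finite combination $\chi^I$ of the $\psi_{jk}$, $j\ge0$, with $|\chi^I-1|\le2^{-i}$ outside $I$. Choose an increasing sequence $\Sigma_i$ such that, for all arcs of length $2^{-i}$,

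$$\sum_j2^{j/2}\max_k|\langle\chi^I,\psi_{jk}\rangle|\le\Sigma_i.\tag{19}$$

The coefficients of the periodic dilate $\chi^I(2^d\,\cdot)$ at level $j+d$ are those of $\chi^I$ at level $j$, multiplied by $2^{-d/2}$ and repeated $2^d$ times. Dilation therefore preserves (19). For fixed $I$, the sum of the fourth powers of these coefficients is $O(2^{-d})$. So is the sum of their squares over the wavelets that do not vanish at a given point.

Choose integers $N_1=3$ and $N_{i+1}\ge2N_i$ such that $\Sigma_{i+2}^2\le\min(\log n,G_n)$ whenever $n\ge N_i$ and $i\ge2$. Let $\vartheta_i$ be the piecewise linear function equal to one at $N_i$ and zero at the other nodes. Put

$$\chi_m(t)=\sum_i\vartheta_i(m)\chi^{I_i}(2^{d_i}t)=\sum_a\gamma_{ma}\psi_a(t).$$

Let the $\phi_a$ be the wavelets with $\gamma_{ma}\ne0$, and let $A_m^0$ be empty.

The $i$th term is used only for $m<N_{i+1}$. We can thus take $d_i\ge2^{N_{i+1}}$ so large that (H2) and (H3) hold, whichever arcs $I_i$ of length $2^{-i}$ are used. Then choose $I_i$ with

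$$\mu\{t:2^{d_i}t\in I_i\ (\mathrm{mod}\ 1)\}\le2^{-i}\mu([0,1]).$$

Finally choose the $l_m$ to satisfy (H4).

By (19), condition (H1) holds and $|\chi_n|\le C\sqrt{G_n}$. By the Borel–Cantelli lemma, $\chi_n(t)\to1$ for $\mu$-almost every $t$. The slope of $\vartheta_i$ at $x$ is at most $2/x$ in absolute value, and at most four of these functions are nonzero on $\mathcal M_n$. Hence

$$\sum_a|\psi_a(t)|\max_{m\in\mathcal M_n}|\gamma_{ma}-\gamma_{na}|\le C\log^{-7/2}n.\tag{20}$$

Work on $\mathcal E$, and consider $a=(j,k)$ with $\psi_a(t)\ne0$. The coefficient $w_a$ of $f$ is a function of $V$.

If $j<n$, then under $\Pi^0$ we have $w_a=g_a\sim N(b_jY_a,b_j/n)$. Its posterior median is therefore $b_jY_a+O(\tau_j/n)$. These levels contribute $\hat g_n(t)+O(1/n)$ to $\tilde f(t)$.

If $j\ge n$, then

$$w_a=g_aI(j<l_m)+z_m2^{-j/2}I(j=l_m)+\gamma_{ma}\zeta_a\{S_m(t_a,g)+u_mU\},$$

the last term being zero for $a\notin A_m$. Call $j$ heavy if $j=l_m$ for some $m\in\mathcal M_n$ with $\omega_m>\log^{-4}n$. There are at most $\log^4n$ heavy levels. By (H2), Lemma 4 applies with $X=S_m(t,g)$, $\gamma=\gamma_{na}$ and

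$$\Delta_a=n\tau_j+Cz_n2^{-j/2}I(j\text{ heavy})+Cu_n\max_{m\in\mathcal M_n}|\gamma_{ma}-\gamma_{na}|+C|\gamma_{na}|\frac{r_n}{\log n}.$$

By (H1) and (20), the sum of $\Delta_a|\psi_a(t)|$ over the levels $j\ge n$ is $O(r_n/\sqrt{\log n})$. Since $\Pi^0X=T_n(t)-\hat g_n(t)$, we obtain, uniformly on $\mathcal E$,

$$\tilde f(t)=\hat g_n(t)+\chi_n(t)\{T_n(t)-\hat g_n(t)\}+o(r_n).$$

Both assertions now follow from (13), (17) and the properties of $\chi_n$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1* Let $2^{J_n}\asymp n^{1/(2\nu+1)}$. The projection estimator that keeps the levels below $J_n-D$ has variance at most $C2^{-D}r_n^2$. Since $q<\infty$, its bias is $o(r_n)$ for each fixed $f\in B^s_{p,q}$ and each $D$.

For any estimator $T$, the inequality $|\bar f(t)-T|>x$ implies $\Pi(|f(t)-T|>x\mid Y)\ge1/2$. Under the joint law of $(f,Y)$ we therefore have

$$\mathbb P(|\bar f(t)-f(t)|>2x)\le3\,\mathbb P(|T-f(t)|>x).$$

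As $D$ is arbitrary, $(\bar f(t)-f(t))/r_n\to0$ in joint probability. Along a subsequence, this holds in $\mathbb P_f$-probability for almost every $f$. In particular it holds for some $f_0$ of norm $M-\epsilon$, $\epsilon>0$.

Given $D$, choose $(j,k)$ by (W) with $l=J_n-D$, and put $f_n=f_0+\epsilon2^{-j(\nu+1/2)}\psi_{jk}\in B$. Since $n\|f_n-f_0\|_2^2$ is bounded, $\mathbb P_{f_n}$ is contiguous to $\mathbb P_{f_0}$. So $(\bar f(t)-f_0(t))/r_n\to0$ also under $\mathbb P_{f_n}$, along the subsequence. But $|f_n(t)-f_0(t)|\ge c\epsilon2^{D\nu}r_n$, and $D$ is arbitrary. ∎

*Proof of Proposition 2* The norm (2) of the series is at most $\sum_j2^{j(s+1/2)}\max_k|w_{jk}|$. The $j$th term has expectation at most $C\sqrt{j+1}\,2^{-j(\alpha-2s-1)/2}$, so the sum is almost surely finite. Its tail is small with positive probability, and any finite set of levels vanishes with positive probability. By independence, each ball has positive mass.

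Put $y_j=2^{(2\nu+1)j}/n$. Since $\rho_j\le1/y_j$, the thresholds

$$\lambda_j^2=(1+\rho_j^{-1})\{2\cdot2^{-(\alpha-2\nu-1)j}+\log(1+\rho_j)\}$$

satisfy $2y_j\le\lambda_j^2\le2y_j+3+\log(1+1/y_j)$. Apply Lemma 1 with $d_j=1$, $\Lambda_j=1+\lambda_j$ and $v_j\le C\min(1,y_j^{-2})$. Splitting both sums in (8) at $y_j=1$ gives the bound $Cr_n^2$. ∎
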